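\documentclass[11pt]{extarticle}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathcal{T}}

\title{Minimax rates for functional linear regression with many short fragments and few complete curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with partially observed curves usually starts from an estimate of the whole covariance function and assumes that data are missing completely at random. We use neither. The data are $n_0$ complete curves and $n\geq n_0$ fragments on each of finitely many fixed, arbitrarily short, overlapping windows. Each observation pattern may have its own distribution. Suppose that the slope has smoothness $b>1/2$, that the covariances are elliptic of order $-2a$, and that a fragment's covariance with its missing part and with the regression error has smoothness $2a+\rho$. Under fourth moment conditions, the minimax squared $L^2$ risk is of order
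\[
n^{-\frac{2b}{2a+2b+1}}+n_0^{-\frac{2\bar\rho}{2a+2\bar\rho+1}},\qquad \bar\rho=\max(b,\rho).
\]
Thus a vanishing fraction of complete curves can give the complete-data rate exactly when $\rho>b$. We also find the minimax rate for $N\geq2$ noisy measurements per subject at uniform times. For a class of Gaussian curves of Brownian or integrated Brownian type, the conditions hold for every $\rho$, even under unknown selection on the missing part and smooth state-dependent dropout. In that class, fragments alone determine the slope up to a $C^\infty$ function, and in general no further.
\end{abstract}

{\bf Keywords:} Functional linear model; Functional fragments; Informative missingness; Measurement error; Minimax rate.

\section{Introduction}

Estimating the slope of a functional linear model is an ill-posed problem, because it requires inverting the covariance operator of the predictor. Optimal rates for complete curves are due to Hall and Horowitz \cite{HH}. For noisy measurements spread over the whole domain, a setting introduced in \cite{YMW}, they were recently obtained by Yan and Yao \cite{YY1,YY2}.

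Wang, Lai, Jiang, Kong and Zhang \cite{W} study predictors observed on subintervals. Building on \cite{Kraus,KL}, they estimate the covariance on the whole square and regress on predicted principal component scores. Their theory assumes that curves are missing completely at random (MCAR). Without measurement error it needs a positive fraction of complete curves, and its bound contains a reconstruction variance that does not decrease with the sample size. Their simulations show a gain over deleting the incomplete curves. They do not determine how large this gain can be, and they pose systematic missingness as an open problem.

Both questions are hardest when nearly all subjects are followed for a short time. Such fragments do not identify the covariance far from the diagonal. The usual remedy is a structure that permits extrapolation, such as a Markov property, analyticity or linear predictability \cite{DH,DP,DHHK}. If missingness is informative, even the part near the diagonal is distorted. Work on informative missingness includes \cite{LR}, where selection acts through a polynomial component of the curve, and \cite{AHO}, on Gauss--Markov processes with dropout.

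In this paper we neither extrapolate the covariance nor estimate the missing mechanism. Many covariance functions are singular on the diagonal and smooth away from it. The singularity is what lets the fine features of the slope show in the data, and a short fragment sees it. The unobserved part of the curve adds only a smooth bias to the normal equations. We therefore take the high-frequency equations from the fragments and the low-frequency equations from the complete curves.

There are three contributions. First, for fixed windows and under ellipticity, smoothness and moment conditions, we find the minimax rate in both sample sizes, without and with measurement error. The upper bounds allow a different distribution in every pattern, while the lower bounds hold already for Gaussian MCAR data. The rates show exactly when deleting fragments is suboptimal. Second, for Gaussian curves whose covariance has a kink on the diagonal, we prove that the conditions survive a large class of non-ignorable mechanisms. We also show that direct selection on the response cannot be added to this class. Third, for kinked covariances we describe what remains identified when no curve is complete.

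Several ideas have precedents. Kneip, Po{\ss} and Sarda \cite{KPS} use the diagonal singularity to identify points of impact from complete curves, and \cite{BH} exploits off-diagonal smoothness in covariance estimation. Liebl and Rameseder \cite{LR} remove selection effects by differentiation. Confounding that fades at high frequencies appears in spatial statistics \cite{Guan}. Correcting a large biased sample by a small unbiased one, with a two-term rate, is familiar from causal inference and transfer learning \cite{KPSh,LinR}. To our knowledge, the rates and the identification result for fragments are new.

Section 2 gives the model. Sections 3.1 and 3.2 treat curves without and with measurement error. Section 4 verifies the assumptions, Section 5 concerns identification, and Section 6 is a discussion. All proofs are in the Appendix.

\section{Functional Linear Model}

Let $\T=[0,1]$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\T)$, and let
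\begin{equation}\label{model}
Y=\alpha+\int_\T\gamma(t)X(t)\,dt+\epsilon,
\end{equation}
where $X$ is a jointly measurable process. Fix closed intervals $I_1,\dots,I_Q$ of positive length at most $\ell<1$ whose interiors, relative to $\T$, cover $\T$. We call them windows. Fix nonnegative $\omega_1,\dots,\omega_Q\in C^\infty(\T)$ that sum to one, such that the support of $\omega_k$ has distance at least $\delta>0$ from $\T\setminus I_k$. Put $I_0=\T$ and $\omega_0=1$.

The subjects form independent groups $k=0,\dots,Q$. Group $k$ consists of $n_k$ independent draws of $(X,Y)$ from a law $P_k$, and its curves are seen only on $I_k$. We take $n_1=\dots=n_Q=n\geq n_0\geq2$. Equation \eqref{model} holds with the same $\gamma$ under every $P_k$. The mean $\mu_k$ and covariance function $c_k$ of $X$ may vary with $k$.

This is a pattern-mixture model \cite{Little}. It arises from random observation intervals by assigning each subject to a window inside its interval and conditioning on the assignments. Under MCAR all the $P_k$ coincide.

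Let $\{\psi_{jl}:j\geq j_0\}$ be an orthonormal wavelet basis on $\T$ from \cite{CDV}, with the scaling functions included in level $j_0$. Each higher level $j$ has $2^j$ functions. They are bounded by $O(2^{j/2})$, and their supports have length $O(2^{-j})$ and bounded overlap. Put
\[
\|f\|_r^2=\sum_{j,l}2^{2jr}\langle f,\psi_{jl}\rangle^2 .
\]
We take the basis regular enough that this is equivalent to the norm of the Sobolev space $H^r=H^r(\T)$ for $0\leq r\leq 2a+\bar\rho$, with $a$ and $\bar\rho$ as below \cite[Chapter 3]{Cohen}. Let $\Pi_J$ be the projection onto levels $j\leq J$, so $\Pi_J=0$ if $J<j_0$. For $\eta\geq0$,
\begin{equation}\label{JB}
\|(I-\Pi_J)f\|_r\leq2^{-J\eta}\|f\|_{r+\eta},\qquad
\|\Pi_Jf\|_{r+\eta}\leq2^{J\eta}\|f\|_r .
\end{equation}

\section{Estimation Methods}

For a candidate slope $\theta$, group $k$ identifies the function
\begin{equation}\label{moment}
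u_k(\theta)(t)=\omega_k(t)\,\cov_k\Big(X(t),\,Y-\int_{I_k}\theta X\Big)=A_k(\gamma-\theta)(t)+h_k(t),
\end{equation}
where
\begin{align*}
A_kf(t)&=\omega_k(t)\int_{I_k}c_k(t,s)f(s)\,ds,\\
h_k(t)&=\omega_k(t)\Big\{\int_{\T\setminus I_k}c_k(t,s)\gamma(s)\,ds+\cov_k(X(t),\epsilon)\Big\}.
\end{align*}
Here $A_0$ is the covariance operator of the complete curves. The bias $h_k$ is unknown, and we do not estimate it.

\subsection{Fragments without Measurement Error}

Suppose that $X$ is observed exactly on its window. The method uses two integer levels $J,J_0\geq0$, and constants $d,b_0,K$ that are specified below.

Step 1: For subject $i$ in group $k$, compute $U_{ijl}=\langle\omega_k\psi_{jl},X_i\rangle$ and $e_i(\theta)=Y_i-\int_{I_k}\theta X_i$.

Step 2: Form $\lfloor n_k/2\rfloor$ disjoint pairs $(i,i')$ in group $k$. Define the $(j,l)$th wavelet coefficient of $\hat u_k(\theta)$ as the average over pairs of $\frac12(U_{ijl}-U_{i'jl})(e_i(\theta)-e_{i'}(\theta))$.

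Step 3: Put $T_0=\Pi_{J_0+d}$, and $T_k=(I-\Pi_{J_0})\Pi_{J+d}$ for $k\geq1$. These keep low frequencies for complete curves and high frequencies for fragments.

Step 4: Let $\hat\gamma$ solve the finite-dimensional convex problem
\begin{equation}\label{est}
\text{minimize }\ \hat D(\theta)=\sum_{k=0}^Q\|T_k\hat u_k(\theta)\|_{2a}
\quad\text{subject to }\ \theta=\Pi_J\theta,\ \ \|\theta\|_{b_0}\leq K .
\end{equation}

Fix $a,b>1/2$, $\rho\geq0$, $\eta\in(0,1/2)$ and $K\geq1$. We make the following assumptions.

(A1) For all $k,t$ and $f\in L^2$, we have $\E_kY^4\leq K$, $\E_kX(t)^4\leq K$ and $\E_k\langle f,X-\mu_k\rangle^4\leq K(\var_k\langle f,X\rangle)^2$.

(A2) There are linear operators $B_1,\dots,B_Q,S$ with
\[
\sum_{k=1}^QB_kA_k=I+S .
\]
For $r\in\{0,\eta\}$, the maps $A_k:H^r\to H^{r+2a}$ (including $k=0$), $B_k:H^{r+2a}\to H^r$ and $S:L^2\to H^\eta$ have norm at most $K$. Moreover, $\|f\|\leq K\|A_0f\|_{2a}$ for all $f\in L^2$.

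(A3) $\cov_0(X(\cdot),\epsilon)=0$, and for $k\geq1$,
\[
\sup_{s\notin I_k}\|\omega_kc_k(\cdot,s)\|_{2a+\rho}\leq K,\qquad
\|\omega_k\cov_k(X(\cdot),\epsilon)\|_{2a+\rho}\leq K .
\]

(A4) $\|\gamma\|_b\leq K$.

Assumption (A2) is what we mean by ellipticity of order $-2a$. The covariances add $2a$ derivatives, and this can be undone up to a term of lower order. For Brownian motion, $a=1$ and $B_k=-d^2/dt^2$. The operators $B_k$ need not be known. Assumption (A3) concerns $c_k$ only at lags of at least $\delta$. Section 4 verifies both assumptions in concrete models.

Let $\mathcal P$ be the class of models satisfying (A1)--(A4). For lower bounds we take $K$ larger than a constant determined by $a,b,\rho,\eta$, the windows, the $\omega_k$ and the basis. Constants in $\lesssim$ and $\asymp$ depend only on these quantities and on $K,b_0$. In \eqref{est}, $b_0$ is any number in $(1/2,b]$, and $d$ is the least integer with $2^{d\eta}\geq6QK^4$. Write $\bar\rho=\max(b,\rho)$.

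\begin{Theo}\label{t1}
For all $n\geq n_0\geq2$,
\[
\inf_{\tilde\gamma}\sup_{\mathcal P}\E\|\tilde\gamma-\gamma\|^2\asymp
n^{-\frac{2b}{2a+2b+1}}+n_0^{-\frac{2\bar\rho}{2a+2\bar\rho+1}} .
\]
The estimator \eqref{est} attains this rate for suitable $J,J_0$. The lower bound holds within Gaussian MCAR models with $\epsilon$ independent of $X$. Among estimators that use only the complete curves, the minimax risk is of order $n_0^{-2b/(2a+2b+1)}$.
\end{Theo}

The first term is the rate of \cite{HH} for $n$ complete curves. The second is the rate for $n_0$ complete curves and a slope of smoothness $\bar\rho$. If $\rho\leq b$, no number of fragments improves the order of the risk, and deletion is optimal. If $\rho>b$, the complete-data rate is attained if and only if
\[
n_0\gtrsim n^{\vartheta},\qquad
\vartheta=\frac{b(2a+2\rho+1)}{\rho(2a+2b+1)}<1 .
\]
Since the lower bound uses MCAR models, the departures from MCAR allowed by $\mathcal P$ cost nothing in the rate.

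\subsection{Fragments with Measurement Error}

Now suppose that each subject, including those in group $0$, supplies only $Y_i$ and
\[
Z_{ip}=X_i(t_{ip})+\varepsilon_{ip},\qquad p=1,\dots,N,\quad N\geq2,
\]
together with the times $t_{ip}$. We add two assumptions.

(B1) In group $k$ the times are independent, uniform on $I_k$, and independent of the curves and responses.

(B2) The $\varepsilon_{ip}$ are i.i.d., independent of everything else, with mean zero and variance at most $K$.

Only Step 1 changes. It now uses
\[
U_{ijl}=\frac{|I_k|}{N-1}\sum_{p=2}^N(\omega_k\psi_{jl})(t_{ip})Z_{ip},\qquad
e_i(\theta)=Y_i-|I_k|\theta(t_{i1})Z_{i1}.
\]
As in \cite{YMW,YY1}, multiplying distinct measurements avoids bias from the errors. Define
\[
\Psi(m,r)=m^{-\frac{2r}{2a+2r+1}}+(mN)^{-\frac{2r}{4a+2r+1}},\qquad
V(m,J)=\frac{2^{(2a+1)J}}{m}+\frac{2^{(4a+1)J}}{mN}.
\]
We include the setting of Section 3.1 by writing $N=\infty$.

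\begin{Theo}\label{t2}
Over the models satisfying (A1)--(A4), (B1) and (B2), uniformly in $N\geq2$ and $n\geq n_0\geq2$,
\[
\inf_{\tilde\gamma}\sup\E\|\tilde\gamma-\gamma\|^2\asymp\Psi(n,b)+\Psi(n_0,\bar\rho).
\]
The rate is attained by \eqref{est} for suitable $J,J_0$, and the lower bound holds within Gaussian MCAR models. Among estimators that use only group $0$, the minimax risk is of order $\Psi(n_0,b)$.
\end{Theo}

The term $\Psi(n,b)$ is the $L^2$ counterpart of the prediction rate in \cite{YY1}, where all subjects are sampled over the whole domain. When $\rho>b$, it is enough that a vanishing fraction of them are, even with two measurements each.

The fragments do not reveal $\rho$, so we also give a data-driven choice of levels, by Lepski's method \cite{Lep}. For $v$ in the grid $\{2,1,\frac12,\dots\}\cap[2/n_0,2]$, let $\hat\gamma_v$ use the largest $J,J_0$ with $V(n,J)\leq v$ and $V(n_0,J_0)\leq v$. Let $\hat v$ be the least grid value $v$ such that $\|\hat\gamma_v-\hat\gamma_{v'}\|\leq\sqrt{v'}\log n_0$ for all grid values $v'\geq v$.

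\begin{Cor}\label{adapt}
Under the assumptions of either theorem, if $b_0\leq b\leq\rho$, then with probability $1-O(1/\log n_0)$,
\[
\|\hat\gamma_{\hat v}-\gamma\|^2\lesssim\{\Psi(n,b)+\Psi(n_0,\rho)\}\log^2n_0 .
\]
\end{Cor}

\section{Covariances and Missing Mechanisms}

Let $a$ be a positive integer and $I$ a closed interval. Call a covariance $c(t,s)$ \emph{kinked of order $a$ on $I$} if it is $C^\infty$ on both closed triangles $\{s\leq t\}$ and $\{s\geq t\}$ of $I^2$, the derivatives $\partial_t^ic$ are continuous across the diagonal for $i\leq2a-2$, and the jump
\[
\nu(t)=(\partial_t^{2a-1}c)(t,t-)-(\partial_t^{2a-1}c)(t,t+)
\]
never vanishes. This is a smooth version of the Sacks--Ylvisaker conditions \cite{RWW}. Call $c$ \emph{non-degenerate} if $\var\langle f,X\rangle$ is at least a positive multiple of $\|f\|_{-a}^2$.

Examples with $a=1$ are the stationary Ornstein--Uhlenbeck process and Brownian motion with an independent normal start. Integrating, with a new independent normal start, raises $a$ by one. One may also add any independent process with a smooth covariance, so no Markov property or analyticity is implied.

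\begin{Theo}\label{t3}
Let $A_0$ be injective and $\cov_k(X(\cdot),\epsilon)=0$ for all $k$. Suppose that either

(i) every $c_k$ is kinked of order $a$ on $\T$, or

(ii) every $c_k$ is a Mat\'ern covariance, with spectral density proportional to $v_k(\kappa_k^2+x^2)^{-a}$, where $v_k,\kappa_k>0$ and $a-1/2$ is not an integer.

\noindent Then for every $\rho$, (A2) and (A3) hold with suitable $K$ and $\eta$.
\end{Theo}

We next start from one population and let an unknown mechanism select the groups. Fix $\phi_1,\dots,\phi_q\in C^\infty(\T)$ and put
\[
F_k=\big(X|_{\T\setminus I_k},\ \langle\phi_1,X\rangle,\dots,\langle\phi_q,X\rangle,\ \epsilon\big),
\]
with $\epsilon$ omitted when $k=0$. Suppose that the density of $P_k$ with respect to the population law is proportional to
\begin{equation}\label{sel}
w_k=W_k(F_k)\exp\Big\{-\int_{I_k}\lambda_k(t,X(t),F_k)\,dt\Big\}.
\end{equation}
Here $W_k$ is any measurable function with values in $[0,1]$ that is not almost surely zero. The hazard $\lambda_k(t,x,F)\geq0$ is measurable. It is bounded, as is each of its derivatives in $(t,x)$, uniformly in $F$.

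The first factor covers entry triggered by the unobserved past, selection on the unobserved future, and selection on the regression error. It also covers selection on the level or trend of the curve, as in \cite{LR}. The second factor covers dropout driven by the current value.

\begin{Theo}\label{t4}
In the population, let $X$ be Gaussian with a $C^\infty$ mean and a non-degenerate covariance that is kinked of order $a$ on $\T$. Let $\epsilon$ be Gaussian and independent of $X$. Under any mechanism \eqref{sel} and for every $\rho$, (A1)--(A3) hold with a suitable $K$.
\end{Theo}

Hence, in this setting and for $\gamma\in H^b$, each $\iota>0$ admits a tuning of \eqref{est} with
\[
\E\|\hat\gamma-\gamma\|^2\lesssim\Psi(n,b)+n_0^{-1+\iota}.
\]
The dependence on the complete curves is thus almost parametric. For example, let $a=b=1$ and $N=\infty$. Then $n^{2/5+\iota}$ complete curves suffice for the complete-data rate $n^{-2/5}$. After deleting the fragments, the minimax rate is only about $n^{-4/25}$.

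The response itself is not among the variables $F_k$. This restriction cannot be dropped.

\begin{Theo}\label{t5}
Let $X$ be Brownian motion with an independent standard normal start, let $\epsilon$ be independent and standard normal, and let $N=\infty$. If $W_k$ may also depend on $Y$ for $k\geq1$, the minimax risk over a sufficiently large ball of $H^b$ is at least of order $n_0^{-b/(b+1)}$, however large $n$ is.
\end{Theo}

\section{Fragments without Complete Curves}

Now remove group $0$, let $N=\infty$, and allow any $\gamma\in L^2$. Call two models equivalent if they give the same law of $(Y,X|_{I_k})$ in each group $k\geq1$.

\begin{Theo}\label{t6}
(a) Suppose that two equivalent models have $c_k$ kinked on $I_k$ and $h_k\in C^\infty(\T)$ for all $k\geq1$, as happens in Theorem \ref{t4}. Then their slopes differ by a $C^\infty$ function.

(b) Take a population as in Theorem \ref{t4}, with $\var(\epsilon)>0$, under MCAR. Suppose that the support of $\gamma$ contains three points at pairwise distances greater than $\ell$. For every $f\in C^\infty(\T)$ and all sufficiently small $|\beta|$, there is an equivalent MCAR model of the same kind with slope $\gamma+\beta f$.
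\end{Theo}

Under (a), the location and size of every jump or corner of $\gamma$ are identified by arbitrarily short fragments. Under (b), no functional $\langle g,\gamma\rangle$ with $g\neq0$ is identified. This reverses the usual order of difficulty, in which the coarse features of the slope are the easy ones.

\section{Discussion}

For elliptic covariances, the value of short fragments is governed by smoothness away from the diagonal. If this smoothness is at most $2a+b$, fragments do not improve the minimax rate. If it is larger, they can replace all but a vanishing fraction of the complete curves. This remains true under the informative mechanisms of Theorem \ref{t4}.

The results have limits. The windows are fixed, and the constants depend on them. Ellipticity excludes covariances of finite rank and those that are $C^\infty$ across the diagonal. The estimator uses $a$, $\eta$, $K$ and the law of the measurement times, and its finite-sample behaviour is not studied here. Shrinking windows and the exact rate under selection on the response remain open.

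\section*{Appendix}

Define the seminorm $D(f)=\sum_{k=0}^Q\|T_kA_kf\|_{2a}$. The first lemma shows that equations from different groups, used at different frequencies, form a stable system.

\begin{Lem}\label{l1}
Under (A2), $\|f\|\leq4K^3D(f)$ whenever $f=\Pi_Jf$.
\end{Lem}

\textbf{Proof.} By (A2), $f=f_1+f_2$ with
\[
f_1=\sum_{k=1}^QB_k(I-\Pi_{J_0})A_kf,\qquad
f_2=\sum_{k=1}^QB_k\Pi_{J_0}A_kf-Sf .
\]
By \eqref{JB},
\[
\|(I-\Pi_{J+d})A_kf\|_{2a}\leq K2^{-(J+d)\eta}\|f\|_\eta\leq K2^{-d\eta}\|f\| .
\]
It follows that $\|f_1\|\leq KD(f)+QK^22^{-d\eta}\|f\|$. The second inequality in \eqref{JB} gives $\|f_2\|_\eta\leq2QK^22^{J_0\eta}\|f\|$. Therefore
\begin{align*}
\|f\|\leq K\|A_0f\|_{2a}
&\leq K\big\{\|T_0A_0f\|_{2a}+\|A_0f_1\|_{2a}+2^{-(J_0+d)\eta}\|A_0f_2\|_{2a+\eta}\big\}\\
&\leq2K^3D(f)+3QK^42^{-d\eta}\|f\| .
\end{align*}
The last term is at most $\|f\|/2$ by the choice of $d$. \hfill$\square$

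\begin{Lem}\label{l2}
Assume (A1)--(A4), and (B1)--(B2) if $N<\infty$. For all $J,J_0\geq0$,
\[
\E\|\hat\gamma-\gamma\|^2\lesssim2^{-2bJ}+V(n_0,J_0)+\{2^{-2\rho J_0}+V(n,J)\}\,\mathbf 1\{J_0<J+d\}.
\]
\end{Lem}

\textbf{Proof.} Put
\[
\Xi=\sum_{k=0}^Q\sup_{\|\theta\|_{b_0}\leq K}\|T_k\{\hat u_k(\theta)-u_k(\theta)\}\|_{2a},\qquad
R=\sum_{k=1}^Q\|T_kh_k\|_{2a}.
\]
By (A3) and (A4), $h_0=0$ and $\|h_k\|_{2a+\rho}\leq K^2+K$. So $R\lesssim2^{-\rho J_0}$. If $J_0\geq J+d$, then $T_k=0$ for $k\geq1$, and the fragments contribute to neither $\Xi$ nor $R$.

By \eqref{moment}, $|\hat D(\theta)-D(\gamma-\theta)|\leq\Xi+R$ for every feasible $\theta$. The function $\Pi_J\gamma$ is feasible, so the minimality of $\hat\gamma$ gives
\[
D(\hat\gamma-\Pi_J\gamma)\leq2D(\gamma-\Pi_J\gamma)+2\Xi+2R .
\]
Since $D(f)\leq(Q+1)K\|f\|$, Lemma \ref{l1} yields $\|\hat\gamma-\gamma\|\lesssim2^{-bJ}+\Xi+R$.

To bound $\Xi$, fix $k,j,l$ and write $U=U_{ijl}$, $e=e_i$ and $\psi=\psi_{jl}$. Given $(X,Y)$, the variable $U$ and the map $e(\cdot)$ are independent. Their conditional means are $\langle\omega_k\psi,X\rangle$ and $Y-\int_{I_k}\theta X$. Hence the coefficients of $\hat u_k(\theta)$ are unbiased.

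As $b_0>1/2$, point evaluations are uniformly bounded on $H^{b_0}$. Thus $e(\theta)$ is the inner product of $(1,\theta)$ with a random element $\zeta$ of the Hilbert space $\mathbb R\times H^{b_0}$. Writing $|\cdot|$ for the norm of that space,
\[
\E(|\zeta|^2\mid X,Y)\lesssim1+Y^2+\|X\|^2 .
\]
The right side has a bounded second moment by (A1). Also
\[
\E\{(U-\E U)^2\mid X,Y\}\leq\langle\omega_k\psi,X-\mu_k\rangle^2+\frac1{N-1}\int\psi^2(t)\{X(t)^2+K\}\,dt,
\]
and (A2) gives
\[
\var_k\langle\omega_k\psi,X\rangle=\langle\psi,A_k(\omega_k\psi)\rangle\leq K2^{-2aj}.
\]
Let $(U',\zeta')$ be an independent copy. Conditional independence, (A1) and the Cauchy--Schwarz inequality now imply
\[
\E|(U-U')(\zeta-\zeta')|^2\lesssim2^{-2aj}+N^{-1}.
\]
The error in the $(j,l)$th coefficient of $\hat u_k(\theta)$ is the inner product of $(1,\theta)$ with a centered average of $\lfloor n_k/2\rfloor$ independent copies of $\frac12(U-U')(\zeta-\zeta')$. Its supremum over $\|\theta\|_{b_0}\leq K$ therefore has second moment $\lesssim(2^{-2aj}+N^{-1})/n_k$. Multiply by $2^{4aj}$ and sum over the coefficients kept by $T_k$. The result is $\lesssim V(n_0,J_0)$ for $k=0$, and $\lesssim V(n,J)$ for $k\geq1$. \hfill$\square$

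\medskip
\textbf{Proof of Theorems \ref{t1} and \ref{t2}.} Let $J(m,r)$ be the largest integer $J\geq0$ with
\[
2^J\leq\min\{m^{1/(2a+2r+1)},\ (mN)^{1/(4a+2r+1)}\}.
\]
At this level, $V(m,J)\leq2\cdot2^{-2rJ}\asymp\Psi(m,r)$.

\emph{Upper bounds.} If $\rho>b$, apply Lemma \ref{l2} with $J=J(n,b)$ and $J_0=J(n_0,\rho)$. The choice $J=J(n_0,b)$, $J_0=J+d$ uses only group $0$ and gives the bound $\Psi(n_0,b)$ for every $\rho$. This also settles the case $\rho\leq b$.

\emph{Lower bounds: the models.} Choose disjoint closed intervals $G,G'\subset(0,1)$ of positive length, and a pair $(m,r)$, in one of two ways:
\begin{itemize}
\item the near case: $G\cup G'$ has diameter less than $\delta$, and $(m,r)=(n,b)$;
\item the far case: $G$ and $G'$ are more than $\ell$ apart, and $(m,r)=(n_0,\bar\rho)$.
\end{itemize}
We prove the lower bound $\Psi(m,r)$ in each case.

Define $C_*\psi_{jl}=2^{-2aj}\psi_{jl}$. Since $a>1/2$, its kernel $c_*$ is continuous. Let $\varphi$ be a multiple of a fixed wavelet supported in $G'$, with $\|\varphi\|_a=1$. Let $J$ be the maximum of $J(m,r)$ and a sufficiently large constant. There are $M\asymp2^J$ wavelets $\psi_1,\dots,\psi_M$ of level $J$ supported in $G$, with $M\leq2^J$. For a small constant $\kappa>0$ and $\tau\in\{-1,1\}^M$, put
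\[
\beta=\kappa2^{-J(2a+r+1/2)},\qquad g_\tau=\beta\sum_{l=1}^M\tau_l\psi_l,\qquad
\Delta_\tau=g_\tau\otimes\varphi+\varphi\otimes g_\tau .
\]
Then $\|g_\tau\|_{2a+r}\leq\kappa$, and $z=\|g_\tau\|_a\leq\kappa$ does not depend on $\tau$.

In every group let $(X,Y)$ be centered Gaussian, where $X$ has covariance operator $C_*+\Delta_\tau$, $\cov(X,Y)=\kappa\varphi$ and $\var(Y)=1$. After whitening by $\mathrm{diag}(C_*,1)$, the joint covariance differs from the identity by at most $2\kappa\leq1/2$ in operator norm. So this law exists. Measurement errors, if present, are standard normal. Orthogonality of the wavelets gives
\[
(C_*+\Delta_\tau)C_*^{-1}(\varphi-g_\tau)=(1-z^2)\varphi .
\]
Hence \eqref{model} holds, with $\epsilon$ independent of $X$, for the slope
\begin{equation}\label{cube}
\gamma_\tau=\frac{\kappa}{1-z^2}\,C_*^{-1}(\varphi-g_\tau).
\end{equation}

\emph{The assumptions.} (A1) holds by Gaussianity, and (A4) holds because $r\geq b$. If $\omega_k(t)\neq0$ and $s\notin I_k$, then $|s-t|\geq\delta$. Only finitely many wavelets contribute to $c_*(t,s)$ at such lags, so $c_*$ satisfies the bound in (A3), even with $\bar\rho$ in place of $\rho$. In the near case $\Delta_\tau$ vanishes at these lags. In the far case it satisfies the bound because $\|g_\tau\|_{2a+\bar\rho}\leq\kappa$. This proves (A3).

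Next, $\Delta_\tau:L^2\to H^{2a+\eta}$ has norm $O(\kappa)$, since $\eta<r$. Together with the previous paragraph, this shows that $A_k-\omega_kC_*$ is bounded from $L^2$ to $H^{2a+\eta}$. As $C_*$ shifts the index of the wavelet norms by exactly $2a$, (A2) holds with $B_k=C_*^{-1}$. Its last inequality holds because $\|A_0f\|_{2a}\geq\|f\|/2$ for small $\kappa$.

\emph{The divergences.} Consider two centered Gaussian vectors whose covariances $\Sigma_1,\Sigma_2$ lie between $\Sigma/2$ and $2\Sigma$. Their Kullback--Leibler divergence is $\frac12\sum_i(x_i-1-\log x_i)$, where the $x_i\in[1/4,4]$ are the eigenvalues of $\Sigma_2^{-1}\Sigma_1$. It is therefore at most a constant times
\begin{equation}\label{KL}
\|\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\Sigma^{-1/2}\|_{\mathrm{HS}}^2 .
\end{equation}
Changing $\tau_l$ changes the covariance by $\pm2\beta(\psi_l\otimes\varphi+\varphi\otimes\psi_l)$. For a fully observed $(X,Y)$, only $Y$ and finitely many wavelet coordinates are involved, and \eqref{KL} is $\lesssim\beta^22^{2aJ}$. This bounds the divergence for any partial observation as well.

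If $N<\infty$, condition on the times and take $\Sigma=\mathrm{diag}(\Gamma,1)$, where $\Gamma=(c_*(t_p,t_{p'}))_{p,p'}+I_N$. Let $\boldsymbol\varphi$ and $\boldsymbol\psi$ be the vectors of values of $\varphi$ and $\psi_l$ at these times. Since $\varphi\otimes\varphi\leq C_*$, we have $\boldsymbol\varphi^T\Gamma^{-1}\boldsymbol\varphi\leq1$. Also $\boldsymbol\psi^T\Gamma^{-1}\boldsymbol\psi\leq\sum_p\psi_l(t_p)^2$, which has mean at most $N/|I_k|$. So the mean of \eqref{KL} is $\lesssim\beta^2N$.

In the far case no window meets both $G$ and $G'$, so the law of a fragment and its response does not depend on $\tau$. In both cases, then, $O(m)$ subjects contribute. The total divergence between neighbouring values of $\tau$ is
\[
\lesssim m\beta^2\min(2^{2aJ},N)
=\kappa^2\min\{m2^{-J(2a+2r+1)},\ mN2^{-J(4a+2r+1)}\}\lesssim\kappa^2 .
\]

We use Assouad's lemma \cite[Theorem 2.12]{Tsy}. It states that if the parameters form a cube with $M$ orthogonal edges of length $x$, and neighbouring laws have divergence at most one, then the minimax squared risk is at least a universal constant times $Mx^2$. In \eqref{cube}, $x\geq2\kappa\beta2^{2aJ}$. For small fixed $\kappa$ the risk is thus $\gtrsim2^{-2rJ}\asymp\Psi(m,r)$.

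For estimators that use only group $0$, apply the near case with $(m,r)=(n_0,b)$. \hfill$\square$

\medskip
\textbf{Proof of Corollary \ref{adapt}.} Let $v_*$ be the least grid value that is at least
\[
2\max\{2^{-2bJ(n,b)},\ 2^{-2\rho J(n_0,\rho)}\}.
\]
The displayed number lies in $[2/n_0,2]$, so $v_*\asymp\Psi(n,b)+\Psi(n_0,\rho)$. For $v\geq v_*$, the levels used by $\hat\gamma_v$ are at least $J(n,b)$ and $J(n_0,\rho)$. Lemma \ref{l2} then gives $\E\|\hat\gamma_v-\gamma\|^2\lesssim v$.

The grid has $O(\log n_0)$ points. By Markov's inequality, with probability $1-O(1/\log n_0)$ we have $\|\hat\gamma_v-\gamma\|\leq\frac12\sqrt v\log n_0$ for all $v\geq v_*$. On this event $\hat v\leq v_*$, and comparison with $\hat\gamma_{v_*}$ gives $\|\hat\gamma_{\hat v}-\gamma\|\leq\frac32\sqrt{v_*}\log n_0$. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{t3}.} In both cases (A3) follows from smoothness off the diagonal.

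(i) For (A2) we use only that $c_k$ is kinked on $I_k$, with jump $\nu_k$. Splitting the integral at $t$ gives
\[
\frac{d^{2a}}{dt^{2a}}\int_{I_k}c_k(t,s)f(s)\,ds=\nu_k(t)f(t)+\int_{I_k}\partial_t^{2a}c_k(t,s)f(s)\,ds,
\]
with the last derivative taken off the diagonal. Repeated differentiation in the same way shows that a kernel which is smooth on both closed triangles maps $H^i(I_k)$ to $H^{i+1}(I_k)$ for every integer $i\geq0$. Hence $A_k$ maps $H^i$ to $H^{i+2a}$.

Extend $1/\nu_k$ smoothly to $\T$ and put $B_k=\nu_k^{-1}d^{2a}/dt^{2a}$. By Leibniz's rule, $B_kA_k-\omega_k$ maps $H^i$ to $H^{i+1}$. So does $S=\sum_{k\geq1}B_kA_k-I$. Interpolation gives the required bounds at $r=\eta$.

For $k=0$ the same argument shows that $B_0A_0-I$ is compact on $L^2$. Suppose that $\|f_i\|=1$ and $\|A_0f_i\|_{2a}\to0$. Compactness forces a subsequence of the $f_i$ to converge to a unit vector in the kernel of $A_0$, which is impossible. This proves the last inequality of (A2).

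(ii) We use the classical Wiener--Hopf factorization. Choose $\eta<1/2$ so that $[a,a+\eta]$ does not meet $\mathbb Z+1/2$. Let $\Lambda=(1-\partial^2)^{-a}$ on $\mathbb R$. Let $C$ extend a function on $\T$ by zero, apply $\Lambda$, and restrict to $\T$. Extension by zero is bounded on $H^r$ for $0\leq r<1/2$, so $C:H^r\to H^{r+2a}$ is bounded for $r\in\{0,\eta\}$.

Normalize $v_k$ so that $c_k$ has Fourier multiplier $v_k(\kappa_k^2+x^2)^{-a}$. This differs from the multiplier of $v_k\Lambda$ by $O((1+|x|)^{-2a-2})$. With smoothness off the diagonal, it follows that $A_k-v_k\omega_kC$ maps $L^2$ to $H^{2a+1}$. It therefore suffices to find $B:H^{r+2a}\to H^r$, for $r\in\{0,\eta\}$, such that $BC-I$ maps $L^2$ to $H^\eta$. We then take $B_k=B/v_k$ and finish as in (i).

Write $\Lambda=(1-\partial)^{-a}(1+\partial)^{-a}$. Real powers of $1+\partial$ preserve support in $[0,\infty)$. Those of $1-\partial$ preserve support in $(-\infty,0]$, so they act on restrictions to $(0,\infty)$. For a function on $(0,\infty)$, let $P$ subtract its Taylor terms at $0$ of orders below $a-1/2$, multiplied by a fixed cutoff equal to one near $0$, and then extend by zero.

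For $x>0$ outside $\mathbb Z+1/2$, extension by zero is bounded on the functions in $H^x(0,\infty)$ whose traces at $0$ all vanish \cite[Chapter 1, Section 11]{LM}. So $P:H^{a+r}(0,\infty)\to H^{a+r}(\mathbb R)$ is bounded for $r\in\{0,\eta\}$. Also, $P$ recovers any function in $H^a(\mathbb R)$ supported in $[0,\infty)$ from its restriction. Consequently $B^+=(1+\partial)^aP(1-\partial)^a$ satisfies
\[
B^+\big((\Lambda f)|_{(0,\infty)}\big)=f\qquad\text{for }f\in L^2(\mathbb R)\text{ supported in }[0,\infty).
\]
Define $B^-$ on $(-\infty,1)$ by reflection. Take smooth functions with $\chi^++\chi^-=1$, where $\chi^+=1$ on $(-\infty,1/3]$ and $\chi^+=0$ on $[2/3,\infty)$. Put $Bu=\{B^+(\chi^+u)+B^-(\chi^-u)\}|_\T$. The commutators $\chi^\pm\Lambda-\Lambda\chi^\pm$ have order $-2a-1$, so they map $L^2(\mathbb R)$ to $H^{2a+1}(\mathbb R)$. Hence $BC-I$ maps $L^2$ to $H^\eta$. \hfill$\square$

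\medskip
\textbf{Proof of Theorem \ref{t4}.} Here constants may depend on the population and the mechanism. Fix $k$, write $I=I_k$, and let $c$ be the population covariance.

\emph{Moments.} The density of $P_k$ is at most $1/\E w_k$, so fourth moments grow by at most a constant factor. A Gaussian linear functional with standard deviation $\sigma$ has, under $P_k$, a Lebesgue density bounded by a multiple of $1/\sigma$. Its variance under $P_k$ is therefore $\gtrsim\sigma^2$. This proves (A1) and the injectivity of $A_0$. Since $w_0$ does not involve $\epsilon$, the error remains independent of $X$ under $P_0$.

\emph{The conditional mean is smooth.} Let $m(t)=\E\{X(t)\mid F_k\}$ for $t\in I$. The restriction of $\partial_t^ic(t,\cdot)$ to $\T\setminus I$ has an extension that is bounded in $H^a$, uniformly over $t\in I$. For $f$ supported off $I$, non-degeneracy gives
\[
\sup_{t\in I}|\partial_t^i\cov(X(t),\langle f,X\rangle)|\lesssim\|f\|_{-a}\lesssim(\var\langle f,X\rangle)^{1/2},
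\]
with constants depending on $i$. These bounds pass to the closed linear span of such variables. They persist when we add the finitely many variables $\langle\phi_p,X\rangle$ and $\epsilon$, whose covariances with $X(t)$ are smooth in $t$.

The centered variable $m(t)-\E X(t)$ is the projection of $X(t)-\E X(t)$ onto the resulting centered span. Thus $m$ is infinitely differentiable in mean square on $I$. By Gaussianity and Sobolev embedding, it has smooth paths, and each $\|m\|_{C^i(I)}$ has moments of all orders. Given $F_k$, the process $X|_I$ is Gaussian with mean $m$ and covariance $c^\circ(t,s)=c(t,s)-\cov(m(t),m(s))$. This covariance is kinked on $I$ with the same jump as $c$.

\emph{Dropout preserves smoothness.} Let $\E^\circ$ denote expectation given $F_k$, let $w$ be the exponential factor in \eqref{sel}, and write $\lambda(t,x)=\lambda_k(t,x,F_k)$. Call a smooth function $\Phi(\mathbf t,\mathbf x)$ on $I^p\times\mathbb R^p$ admissible if it and all its derivatives grow at most polynomially in $\mathbf x$. Put
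\[
G_\Phi(\mathbf t)=\E^\circ\{w\,\Phi(\mathbf t,X(t_1),\dots,X(t_p))\}.
\]
We claim that $G_\Phi$ is smooth on each closed simplex given by an ordering of $t_1,\dots,t_p$.

Let $\xi$ be a Gaussian vector whose mean $\mathbf m$ and covariance $\Sigma$ depend differentiably on a parameter, and let a dot denote that derivative. Price's formula \cite{Price} states that, for smooth $g$ with derivatives of polynomial growth, the derivative of $\E g(\xi)$ is
\[
\sum_i\dot m_i\,\E\partial_ig(\xi)+\frac12\sum_{i,j}\dot\Sigma_{ij}\,\E\partial_i\partial_jg(\xi).
\]
Apply it with the integral in $w$ replaced by a Riemann sum, integrate in $t_i$, and pass to the limit. The limit is justified because $\partial_tc^\circ$ is bounded and piecewise continuous. Inside a simplex we obtain
\begin{equation}\label{price}
\partial_{t_i}G_\Phi(\mathbf t)=G_{\Phi_1}(\mathbf t)-\int_I\partial_tc^\circ(t_i,u)\,G_{\Phi_2}(\mathbf t,u)\,du .
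\end{equation}
Here $\Phi_2=(\partial_{x_i}\Phi)\,\partial_x\lambda(u,x_{p+1})$ and, with $v(t)=c^\circ(t,t)$,
\[
\Phi_1=\partial_{t_i}\Phi+m'(t_i)\partial_{x_i}\Phi+\tfrac12v'(t_i)\partial_{x_i}^2\Phi+\sum_{j\neq i}\partial_tc^\circ(t_i,t_j)\,\partial_{x_i}\partial_{x_j}\Phi .
\]
On a fixed simplex both agree with admissible functions.

Every $G_\Phi$ is continuous. Suppose that all of them, for all $p$, are $C^l$ on closed simplices. Splitting the integral in \eqref{price} at the points $t_j$ shows that its right side is $C^l$. So all of them are $C^{l+1}$, which proves the claim.

The same induction bounds each derivative by a polynomial in finitely many norms $\|m\|_{C^i(I)}$. We may therefore multiply by any square integrable function of $F_k$ and take expectations. Using $W_k$, $W_kX(s)$ for $s\notin I$, and $W_k\epsilon$ for $k\geq1$, we find that $\mu_k$, $c_k(\cdot,s)$ and $\cov_k(X(\cdot),\epsilon)$ are smooth on $I$, uniformly in $s$. This is (A3). The case $p=2$ shows that $c_k$ is smooth on both closed triangles of $I^2$.

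\emph{The kink is unchanged.} Gaussian integration by parts gives
\begin{align*}
\E^\circ\{wX(s)X(t)\}={}&c^\circ(t,s)\,\E^\circ w+m(t)\,\E^\circ\{wX(s)\}\\
&-\int_Ic^\circ(t,u)\,\E^\circ\{wX(s)\partial_x\lambda(u,X(u))\}\,du .
\end{align*}
The last two terms have $t$-derivatives up to order $2a-1$ that are continuous across the diagonal. Multiply by $W_k$, take expectations, and divide by $\E w_k$. It follows that $c_k$ is kinked on $I_k$ with the same jump as $c$. The proof of Theorem \ref{t3}(i) now gives (A2). \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{t5}.} Take closed intervals $G,G'\subset(0,1)$ more than $\ell$ apart. Take smooth $g,g_0$ supported in $G,G'$ respectively, with $\|g'\|=\|g_0'\|=1$. Then $x=-\langle g'',X\rangle$ and $z=-\langle g_0'',X\rangle$ are independent standard normal variables. Moreover $X=X^\circ+xg+zg_0$, with $X^\circ$ independent of $(x,z)$. For the slopes $\gamma_\pm=-g_0''\mp\beta g''$ and $\alpha=0$, we have $Y=z+u$, where $u=\pm\beta x+\epsilon$.

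For a window that misses $G$, use no selection. Its data are a function of $(X^\circ,z,u)$, whose law does not depend on the sign.

A window that meets $G$ misses $G'$, so $z$ is a function of its missing part. For such a window use
\[
W_k=\exp\{-(2Y-z)^2/2\}=\exp\{-(Y+u)^2/2\}
\]
and no dropout. After selection, $(x,u,Y)$ is still independent of $X^\circ$, and its density is proportional to
\[
\exp\big[-\{x^2+(u\mp\beta x)^2+(Y-u)^2+(Y+u)^2\}/2\big].
\]
The substitution $u\mapsto-u$ shows that the law of $(x,Y)$ does not depend on the sign. Neither, then, does the law of this window's data.

Use no selection for the complete curves. The total divergence between the two models is $2n_0\beta^2$. Take $\beta=n_0^{-1/2}/2$, and let $g$ be a rescaled fixed bump of width $h\asymp n_0^{-1/(2b+2)}$. Then $\beta\|g''\|_b\lesssim\beta h^{-1-b}\lesssim1$, while
\[
\|\gamma_+-\gamma_-\|^2\asymp\beta^2h^{-2}\asymp n_0^{-b/(b+1)} .
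\]
Assouad's lemma with $M=1$ completes the proof. \hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{t6}.} (a) The law of the fragments determines $A_k$ and $u_k(0)=A_k\gamma+h_k$. So the difference $f$ of the two slopes satisfies $A_kf\in C^\infty$ for all $k\geq1$. Take $B_k$ and $S$ from the proof of Theorem \ref{t3}(i). The $B_k$ preserve $C^\infty$, and $S$ maps $H^i$ to $H^{i+1}$. Induction in the identity $f=\sum_kB_kA_kf-Sf$ gives $f\in H^i$ for every $i$.

(b) Let $C$ be the covariance operator. Put $\tilde\gamma=\gamma+\beta f$ and $g=-\beta Cf\in C^\infty$. We construct a smooth symmetric kernel $\Delta$ that vanishes for $|s-t|\leq\ell$ and satisfies $\Delta\tilde\gamma=g$.

Let $x_1<x_2<x_3$ be the three points. Choose smooth $v_i$ supported in small neighbourhoods of $x_i$, with $\langle v_i,\gamma\rangle=1$. For small $|\beta|$, rescale them by factors $1+O(\beta)$ so that $\langle v_i,\tilde\gamma\rangle=1$. Since $x_3-x_1>2\ell$, a fixed smooth cutoff at $(x_1+x_3)/2$ gives $g=g_1+g_3$, where $g_i$ is supported more than $\ell$ away from the support of $v_i$.

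Write $u\odot v=u\otimes v+v\otimes u$, and put $\Delta_1=g_1\odot v_1+g_3\odot v_3$. Then
\[
\Delta_1\tilde\gamma=g+\langle g_1,\tilde\gamma\rangle v_1+\langle g_3,\tilde\gamma\rangle v_3 .
\]
For $i\neq j$ we have $(v_i\odot v_j)\tilde\gamma=v_i+v_j$, and these three sums have the same span as $v_1,v_2,v_3$. Subtracting from $\Delta_1$ a combination of the three kernels $v_i\odot v_j$, with coefficients $O(\beta)$, gives the required $\Delta$.

We have $|\langle u,\Delta u\rangle|\leq O(|\beta|)\|u\|_{-a}^2$ for all $u\in L^2$. So for small $|\beta|$, $C+\Delta$ is a non-degenerate kinked covariance. It agrees with $C$ on every window, and $(C+\Delta)\tilde\gamma=C\gamma$.

Take a Gaussian predictor with this covariance and the original mean. Use the slope $\tilde\gamma$ and an independent Gaussian error of variance $\var(Y)-\langle\tilde\gamma,C\gamma\rangle$, which is positive for small $|\beta|$. Choose the intercept to preserve $\E Y$. On each window, $(Y,X|_{I_k})$ then has its original mean and covariance, and hence its original law. \hfill$\square$

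\end{document}
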